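# Two virtual items give a short proof of the rank formula for transitive inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Many species, after learning that $A>B$ and $B>C$, conclude that $A>C$ ("transitive inference," TI). Lippl, Kay, Jensen, Ferrera and Abbott showed that linear readouts trained by norm minimization or ridge regression do the same: on novel pairs, they compare ranks given by a hyperbolic sine. The existing derivations invert a tridiagonal matrix and then sum and simplify its entries. Here we prove the full result without these steps. We extend the hierarchy by one virtual item at each end, write down the optimal weights, and verify them with a single addition formula. The proof covers test and training cases together, for every list length, conjunctivity factor and regularization strength in the original theory. It also explains the denominator of the rank formula, which sets the gap between each terminal item and its virtual neighbor to one.

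## 1 Introduction

A learner who has compared only neighboring items in a hierarchy can often order items that never appeared together. This ability, **transitive inference** (TI), has been demonstrated in children [1], monkeys [2] and many other animals. Performance typically improves when the items are further apart (the **"symbolic distance effect"**) or closer to an end of the hierarchy (the **"terminal item effect"**).

Lippl *et al.* [3] traced these patterns to norm minimization. Their central result is a closed form for all predictions of ridge regression and of the minimal norm model (Eqs. (2)–(4) and Lemma S1.7 in [3]). To derive it, they reduce the dual problem to a tridiagonal system and apply the inversion formula of Hu & O'Connell [4]. They then sum the rows of the inverse and simplify the test and training predictions in separate calculations.

Cheng & Lippl [5] recently extended this theory to hierarchies with an exception. They interpret the model through separate norm costs for ranking and memorization, but derive its solution from the same matrix inverse. Simpler arguments exist for models that consist of ranks alone. In that setting, minimal norm ranks are equally spaced [6], and ridge estimates solve a regularized graph Laplacian equation [7, Section 4.5]. These arguments assume a ranking system, whereas the result of [3] shows that one emerges.

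Here we give a short, self-contained proof of that result. The theorem is due to Lippl *et al.*, as is the observation that ranks are differences of consecutive dual coefficients, which we rederive. Expanding weights in training features is standard for kernel methods [8], and our virtual items are the "ghost points" used for boundary conditions in finite differences [9]. Our contribution is to use these points to express the optimal weights directly through the ranks, which leaves no matrix to invert and no hyperbolic sum to evaluate.

## 2 Model setup

We work in the setting of [3]. Items are numbered $1,\dots,n$ from largest to smallest, with $n\ge2$. A trial is an ordered pair $(i,j)$ with representation $g(i,j)\in\mathbb R^h$. The model's output is $f(i,j)=\langle w,g(i,j)\rangle$, and a positive output means that it chooses $i$.

The representation is *exchangeable*: the dot product of two trials is $\kappa_s$, $\kappa_o$ or $\kappa_d$ according to whether they agree in both positions, in one, or in neither. As in [3], we assume

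$$\delta:=\kappa_s-\kappa_d>0,\qquad \alpha:=1-2\,\frac{\kappa_o-\kappa_d}{\kappa_s-\kappa_d}\in[0,1],$$

where $\alpha$ is the **"conjunctivity factor."** Let $[P]$ equal one if $P$ holds and zero otherwise. Exchangeability then reads

$$\langle g(k,l),g(i,j)\rangle=\kappa_d+\delta\,\tfrac{1-\alpha}{2}\big([k=i]+[l=j]\big)+\delta\alpha\,[k=i][l=j].\tag{1}$$

The training cases are the adjacent pairs in both orders, with loss

$$L(w)=\sum_{k=1}^{n-1}\Big(\big(1-f(k,k+1)\big)^2+\big(1+f(k+1,k)\big)^2\Big).$$

For $0<c<\infty$, *ridge regression* minimizes $L(w)+\frac1c\|w\|^2$. By $c=\infty$ we mean the *minimal norm model*, which minimizes $\|w\|$ subject to $L(w)=0$. We set $\varepsilon:=1/(\delta c)$, so that $\varepsilon=0$ for the minimal norm model. This parameter is called $\tilde c^{-1}$ in [3].

## 3 Results

### 3.1 Norm minimization and ridge regression yield hyperbolic ranks

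**Theorem 1** (Lippl *et al.* [3]). *Let $\alpha\in[0,1]$ and $c\in(0,\infty]$. The optimal weights exist and are unique, and their predictions are*

$$f(i,j)=r_i-r_j\qquad\text{for non-adjacent } i,j,\tag{2}$$

$$f(k,k+1)=-f(k+1,k)=m+(1-m)(r_k-r_{k+1})\qquad\text{for } 1\le k<n,\tag{3}$$

*where*

$$r_i=\frac{\sinh\big((\frac{n+1}{2}-i)\lambda\big)}{\sinh\big(\frac{n+1}{2}\lambda\big)-\sinh\big(\frac{n-1}{2}\lambda\big)},\qquad \lambda=\operatorname{arccosh}\frac{1+\varepsilon}{1-\alpha},\qquad m=\frac{\alpha}{\alpha+\varepsilon}.\tag{4}$$

*In the two cases where the rank formula is undefined, the ranks take their limiting values. If $\alpha=1$, then $r_i=0$. If $\alpha=\varepsilon=0$, then $r_i=\frac{n+1}{2}-i$, and (3) holds for any $m$.*

The proof is in Appendix S1.1.

The behavioral consequences noted in [3] follow directly. For $0<\lambda<\infty$, the gaps between ranks are

$$r_k-r_{k+1}=\frac{\cosh\big((\frac n2-k)\lambda\big)}{\cosh\big(\frac n2\lambda\big)},$$

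and each test margin is a sum of consecutive gaps. The gaps are positive, which gives transitive generalization and the symbolic distance effect. They are strictly convex in $k$ and symmetric about $n/2$, which gives the terminal item effect. Finally, $\lambda$ is unchanged when $(\alpha,\varepsilon)$ is replaced by $\big(\frac{\alpha+\varepsilon}{1+\varepsilon},0\big)$. On test cases, regularization therefore acts as an increase in conjunctivity.

### 3.2 Two virtual items make the optimal weights explicit

To see where the proof comes from, attach a dual coefficient $a_k$ to each premise "item $k$ is larger than item $k+1$." Set $a_0=a_n=0$, since there are no premises beyond the ends of the hierarchy. Ranks and coefficients turn out to be linked by two relations:

$$r_i=\tfrac{1-\alpha}{2}(a_i-a_{i-1}),\qquad (\alpha+\varepsilon)\,a_k=1-(r_k-r_{k+1}).\tag{5}$$

The first says that an item gains rank from the premise it wins and loses rank from the premise it loses. The second says that a premise's coefficient is proportional to the part of its label that the ranks leave unexplained.

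Eliminating $r$ from (5) gives the inhomogeneous system inverted in [3]. We instead eliminate $a$. To do so, we introduce virtual items $0$ and $n+1$ with

$$r_0-r_1=r_n-r_{n+1}=1.$$

The ranks fully explain these two virtual premises, so the second relation also holds at $k=0$ and $k=n$. Every real item now has two neighbors and obeys the same homogeneous recurrence, $r_{i-1}+r_{i+1}=2\cosh(\lambda)\,r_i$.

The numerator in (4) is the solution of this recurrence that is odd about the middle of the list. The denominator scales the two virtual gaps to one. Outside the two limiting cases, the resulting weights are

$$w=\frac{1}{\delta(\alpha+\varepsilon)}\sum_{k=1}^{n-1}(1-r_k+r_{k+1})\big(g(k,k+1)-g(k+1,k)\big),$$

and the proof consists of checking that this vector is optimal.

### 3.3 Gradient flow converges to the same ranks

For completeness, we also recover the results of [3] on the gradient flow $\dot w=-\frac12\nabla L(w)$ with $w(0)=0$ (their Lemmas S1.4 and S1.5). Here we use a sine expansion, as they do. The proof of Theorem 1 does not depend on this part.

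**Proposition 2** (Lippl *et al.* [3]). *Let $\theta_p=p\pi/n$ and $\mu_p=1-(1-\alpha)\cos\theta_p$, and define*

$$a_k(t)=\frac2n\sum_{\substack{1\le p<n\\ p\text{ odd}}}\cot(\theta_p/2)\,\sin(k\theta_p)\,\frac{1-e^{-\delta\mu_pt}}{\mu_p},\qquad 0\le k\le n.\tag{6}$$

*At time $t$, the test predictions satisfy (2) with $r_i(t)=\frac{1-\alpha}{2}\big(a_i(t)-a_{i-1}(t)\big)$, and the training predictions are $f(k,k+1)=-f(k+1,k)=1-\dot a_k(t)/\delta$. As $t\to\infty$, the weights converge to those of the minimal norm model.*

The proof is in Appendix S1.2.

## 4 Discussion

We found that the exact TI behavior of ridge regression follows from one recurrence and two boundary values. The table compares this argument with the original derivation.

| Step | Derivation in [3] | Present proof |
|---|---|---|
| Reduce to one coefficient per premise | Dual problem and symmetry argument, (S62)–(S71) | Built into the candidate weights, whose gradient is checked |
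| Invert the tridiagonal matrix | Theorem S3.1, imported from [4] | Not needed |
| Sum the rows of the inverse | Lemma S3.3, (S117)–(S123) | Not needed |
| Obtain the ranks | Further hyperbolic identities, (S124)–(S126) | One addition formula |
| Obtain the training margins | Separate calculation, (S127)–(S135) | Immediate from the definition of $a_k$ |

The proof also shows why the memorization coefficient $m$ does not depend on the number of items. The ranks leave an amount $(\alpha+\varepsilon)a_k$ of each label unexplained. Of this amount, $\alpha a_k$ is memorized and $\varepsilon a_k$ remains as training error. The memorized fraction is therefore $\alpha/(\alpha+\varepsilon)$ for every premise.

Like the original theorem, our argument concerns fixed, exchangeable representations. It does not address networks that learn their representations, which [3] studies through simulations.

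## S1 Mathematical companion

### S1.1 Ridge regression and norm minimization

*Proof of Theorem 1.*

**Predictions of a candidate.** For any numbers $a_0,\dots,a_n$ with $a_0=a_n=0$, consider the weights

$$w=\frac1\delta\sum_{k=1}^{n-1}a_kv_k,\qquad v_k:=g(k,k+1)-g(k+1,k).\tag{S1}$$

When we expand $\langle w,g(i,j)\rangle$ using (1), the constant $\kappa_d$ cancels within each $v_k$, leaving

$$f(i,j)=\tfrac{1-\alpha}{2}(a_i-a_{i-1})-\tfrac{1-\alpha}{2}(a_j-a_{j-1})+\alpha a_i[j=i+1]-\alpha a_j[i=j+1].\tag{S2}$$

In particular, $f(j,i)=-f(i,j)$, and hence

$$\nabla L(w)=-2\sum_{k=1}^{n-1}\big(1-f(k,k+1)\big)v_k.\tag{S3}$$

**Choice of coefficients.** Suppose first that $\alpha<1$ and $\alpha+\varepsilon>0$. Define $r_i$ by (4) for all $0\le i\le n+1$, and set

$$a_k:=\frac{1-(r_k-r_{k+1})}{\alpha+\varepsilon},\qquad 0\le k\le n.$$

By inspection of (4), $r_0-r_1=r_n-r_{n+1}=1$, so $a_0=a_n=0$. The identity $\sinh(x+\lambda)+\sinh(x-\lambda)=2\cosh\lambda\,\sinh x$ gives, for $1\le i\le n$,

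$$a_i-a_{i-1}=\frac{r_{i-1}-2r_i+r_{i+1}}{\alpha+\varepsilon}=\frac{2(\cosh\lambda-1)}{\alpha+\varepsilon}\,r_i=\frac{2}{1-\alpha}\,r_i.$$

Thus both relations in (5) hold, for $1\le i\le n$ and $1\le k<n$ respectively. They also hold in the two limiting cases: keep $a_0=a_n=0$ and, for $1\le k<n$, take $a_k=1/(1+\varepsilon)$ if $\alpha=1$ and $a_k=k(n-k)$ if $\alpha=\varepsilon=0$.

The first relation in (5) turns (S2) into (2) for non-adjacent items, and into $f(k,k+1)=r_k-r_{k+1}+\alpha a_k$ for adjacent items. By the second relation, this last expression equals the right-hand side of (3), and it also equals $1-\varepsilon a_k$.

**Optimality.** If $c<\infty$, substituting $1-f(k,k+1)=\varepsilon a_k$ into (S3) gives

$$\nabla L(w)=-2\varepsilon\delta\,w=-\tfrac2c\,w.$$

So $w$ is a stationary point of the strictly convex function $L(w)+\frac1c\|w\|^2$, and is therefore its unique minimizer.

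If $c=\infty$, then $f(k,k+1)=1$ for all $k$, so $L(w)=0$. Any other vector with zero loss has the form $w+u$, where $u\neq0$ is orthogonal to every training representation. By (S1), $u$ is then orthogonal to $w$, so $\|w+u\|>\|w\|$. □

### S1.2 Gradient flow

*Proof of Proposition 2.* The coefficients (6) vanish at $t=0$ and at $k=0,n$. By (S2) and (S3), the weights (S1) are the unique solution of the flow provided that

$$\dot a_k/\delta=1-f(k,k+1)=1-a_k+\tfrac{1-\alpha}{2}(a_{k-1}+a_{k+1}),\qquad 1\le k<n.\tag{S4}$$

Since $\sin((k-1)\theta)+\sin((k+1)\theta)=2\cos\theta\,\sin(k\theta)$, substituting (6) reduces (S4) to

$$\frac2n\sum_{\substack{1\le p<n\\ p\text{ odd}}}\cot(\theta_p/2)\sin(k\theta_p)=1.$$

This is the expansion of the all-ones vector in the discrete sine basis. Indeed, the vectors $(\sin(k\theta_p))_{k=1}^{n-1}$ for $1\le p<n$ are orthogonal with squared norm $n/2$, and telescoping gives

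$$\sum_{k=1}^{n-1}\sin(k\theta_p)=\frac{\cos(\theta_p/2)-\cos(p\pi-\theta_p/2)}{2\sin(\theta_p/2)}=[p\text{ odd}]\,\cot(\theta_p/2).$$

The stated predictions now follow from (S2) and (S4).

Every $\mu_p$ is positive, so $a(t)$ converges and $\dot a(t)\to0$. The limiting weights therefore have the form (S1) and zero loss. By the last paragraph of Appendix S1.1, they are the minimal norm weights. □
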